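# A Randomized Polynomial-Time Approximation Scheme for Directional p-Median in Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-dimensional directional p-median problem, $p$ supply points are placed anywhere in the plane. Each of $n$ demand points must be served by a supply point that is at least as large in both coordinates, and the total rectilinear distance is to be minimized. Jackson and Stallmann [8] proved the problem NP-hard and asked how well it can be approximated. We show that, for every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds a $(1+\varepsilon)$-approximation with probability at least $1/2$. The number $p$ is part of the input and is never exceeded. Demand points have unit weight and may be repeated.

## 1 Introduction

The directional p-median problem models the design of service tiers. A customer requests a level in each of two parameters, such as rate and burst size, and is rounded up to one of $p$ tiers. The provider chooses the tiers so as to minimize the total excess. Any positive linear price on the two parameters can be absorbed by rescaling the axes.

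Jackson and Stallmann [8] proved NP-hardness in two dimensions and left approximability open, noting that good solutions are common in experiments (see also [7]). For ordinary distances in the plane, Arora, Raghavan and Rao [1] gave an approximation scheme. Schemes are now known in every fixed dimension, by dynamic programming [4, 5] and by local search [6]. Their analyses use symmetry. For arbitrary assignment costs, Lin and Vitter [9] achieve ratio $1+\varepsilon$ with $O(\varepsilon^{-1}p\log n)$ supply points. We know of no earlier polynomial-time constant-factor approximation for the directional problem that respects the budget $p$.

**Theorem 1** *For every fixed $\varepsilon>0$ there is a randomized algorithm for the continuous, rectilinear directional p-median problem on $n$ unit-weight points in the plane that runs in polynomial time and returns at most $p$ supply points. With probability at least $1/2$ their cost is at most $1+\varepsilon$ times the optimum.*

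We start from the shifted quadtree of [1], and meet two obstacles. First, the cost of crossing a cut is a step function of position, so evenly spaced portals do not approximate it. We compress this function with a subdivision rule borrowed from adaptive approximation theory [2, 3]. Second, a tiny cell can depend on the precise coordinates of $\Theta(\log n)$ distant supply points. We show that these dependencies form a planar graph and divide them with a circle-packing separator [11, 12]. Applying separators to an unknown solution is an established technique; see, for example, [10].

Section 2 sets up the subproblems of a dynamic program. Sections 3 and 4 describe its two components, one for each obstacle. Section 5 sketches how they combine, and Section 6 completes the proof.

## 2 Directional p-median and its subproblems

For a point $u$, write $|u|=u_1+u_2$ and call $u_2$ its *height*. We say that $s$ *dominates* $x$ if $x\le s$ coordinatewise. Put $d(x,s)=|s|-|x|$ in that case and $d(x,s)=\infty$ otherwise.

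**Problem** *Given a multiset $X$ of $n$ rational points and an integer $p$, find a set $S$ of at most $p$ points that minimizes $\sum_{x\in X}\min_{s\in S}d(x,s)$.*

We prove ratio $1+O(\varepsilon)$. We may assume that $1/\varepsilon\ge128$ is a power of two, that the optimum OPT is positive, and that $n$ is sufficiently large in terms of $\varepsilon$. Let $b$ be $\log_2 n$ and let $\beta$ be $\log_2 b$, each rounded up to a power of two. Put
$$G=b/\beta,\qquad \eta=b^{-4},\qquad \kappa=1+4\varepsilon .$$

A cluster is best served at its coordinatewise maximum, so we can guess the largest distance $D$ in an optimal solution. Take $D/n^2$ as the unit and round the demand points up to integers. This changes the cost of any clustering by at most $2n$, whereas $n^2\le \mathrm{OPT}\le n^3$. Gaps between consecutive coordinates can be capped at $3n^3$, because no good clustering spans such a gap.

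Hence we assume integer coordinates in $[1,3n^4]$ and $\mathrm{OPT}\ge n^2/2$. Below, any side length or spacing less than 1 is replaced by 1. This adds $n\,b^{O(1)}$ to the cost bounds, which is negligible and is not mentioned again.

**Triangles.** A *triangle* $T=(a,v)$ has an *apex* $a$ and a *value* $v$. A point $s$ *pierces* $T$ if $s\ge a$ and $|s|\le v$. The triangle *covers* $x$ if $x\le a$, and then $d(x,T)=v-|x|$; otherwise $d(x,T)=\infty$. If $s$ pierces $T$, then $d(x,s)\le d(x,T)$.

A *subproblem* $(Y,\mathcal A,\mathcal R,k)$ consists of demand points, *assumed* triangles, *required* triangles and a budget. A solution is a set of at most $k$ supply points that pierces every required triangle. Each $x\in Y$ pays its distance to a *server*, which is a supply point or an assumed triangle.

A subproblem *divides* into two others, indexed 1 and 2, if the following hold.

- $Y=Y_1\cup Y_2$ and $k\ge k_1+k_2$.
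- Every triangle of $\mathcal R$ contains a triangle of $\mathcal R_1\cup\mathcal R_2$.
- For $x\in Y_i$ and $T\in\mathcal A_i$, some $T'\in\mathcal A\cup\mathcal R_1\cup\mathcal R_2$ has $d(x,T')\le d(x,T)$.

The union of solutions to the two parts then solves the parent, at no more than their combined cost.

**Stages.** In the analysis, each subproblem has a *reference solution*, initially an optimal one. It specifies a server for each demand point and a piercing *holder* for each required triangle. The demand points served by $s$ are its *clients*. When we divide, each required triangle follows its holder, and each part's budget is its number of supply points. Assumed triangles go to both parts unless we say otherwise.

Some assumed triangles will be called *remote*. The *weighted cost* $\Psi$ of a reference solution counts distances to supply points with weight $\kappa^2$, to remote triangles with weight 1, and to other triangles with weight $\kappa$.

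The divisions are grouped into $O(\beta)$ *stages*, alternately *dissection* and *separation*. Each stage has its own uniformly shifted quadtree grid, and a separation stage also has a second grid. All grids are independent and are drawn in advance. Cells contain their north and east sides only. A subproblem enters a stage with a *frame*, a square whose side $F$ is a power of two and which contains its demand and supply points. The *root* is a $2\times2$ block of cells of side $F$ that covers the frame. We treat the root as a cell.

Each supply point has a *mobility* $\mu(s)$, a power of two, lowered if necessary to $F/b^3$ when a stage begins. During the stage, $s$ moves only north and east within its *home*, the cell of side $\mu(s)$ containing it. All future moves together therefore add at most $b\mu(s)/4$ to $|s|$. Every required triangle will be created with room for these moves.

**Short numbers.** The *history* of a subproblem lists the sides taken at earlier divisions and a *record* for each earlier separation stage. It will determine the demand sets of the subproblem and all its ancestors. A record contains coordinates and triangles. Recorded triangles are assumed in all descendants.

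The numbers $\lceil(1+\eta)^i\rceil$ are *quantile ranks*. For every integer $W\ge0$ one of them lies in $(W,(1+\eta)W+1]$; call it the *rank for $W$*. A coordinate or value is *short* if it results from a bounded number of the following steps.

1. Read a coordinate from the history, including the sides of earlier rectangles.
2. Pass from a short number to a grid line, of any power-of-two spacing, at most $b^{O(1)}$ spacings away. Any of our grids, or the unshifted one, may be used. Two short coordinates may also be added.
3. Sort a short set by one coordinate and read the coordinate at a quantile rank.

A *short set* is obtained from a current or ancestral demand set by intersecting it with $O(1)$ half-planes with short thresholds and, for some $j$, deleting the points covered by the $j$ triangles of least value recorded before a given stage.

Given the history, a short number or set is specified by $O(\beta)$ bits and can be decoded in polynomial time. We will maintain that either $\mu(s)\ge F/b^4$ or $s$ is within $O(b\mu(s))$ of a recorded apex. Consequently *every home has short coordinates*.

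Table 1 summarizes the descriptions that we will obtain.

Table 1: The description of a subproblem.

| Item | Bits |
|---|---|
| history and budget | $O(b)$ |
| labels of nearby cuts (Section 3) | $O(b/\varepsilon^2)$ |
| remote triangles (Sections 3 and 4) | $O(b/\varepsilon)$ |
| other required triangles (Section 6) | $O(b)$ |

## 3 Construction of the label for each cut

A dissection stage first rounds the supply points. Let $t(s)$ be the average distance of the clients of $s$, or 0 if there are none. Let $Q(s)$ be the smallest cell containing $s$ and its clients within distance $2t(s)$. These are at least half of its clients. Move $s$ to the northeast corner of its cell of side
$$g(s)=\min\{\operatorname{side}Q(s),\mu(s)\}/b^5 .$$
Since $\Pr[\operatorname{side}Q(s)>\ell]\le4t(s)/\ell$, we have $\mathbb E\,g(s)=O(t(s)/b^4)$.

We then subdivide the root for $G$ levels, or until cells have side 1. Each cell is cut vertically and each half is cut horizontally. Demand and supply points are divided by position, and the final cells are the new frames.

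We describe a vertical cut; horizontal cuts are symmetric. Let the rectangle $R$ have corners $\mathrm{sw}$ and $\mathrm{ne}$ and longer side $\ell$. The cut separates $x_1\le\xi$ from $x_1>\xi$. Put $\delta=\varepsilon\ell/b$. A demand point $x$ *crosses* if it lies in the west half and its supply point $s_x$ lies in the east half. Each crossing point will be moved to a triangle. Let $v(x)$ be $|s_x|$ rounded up to a multiple of $\delta$.

**Lemma 2** *For the multiples $v$ of $\delta$ in $[\,|\mathrm{sw}|,|\mathrm{ne}|+\delta]$ there are short, nondecreasing heights $\theta_v$, possibly $-\infty$, with the following properties.*

*(a) If $\theta_v$ is finite, a supply point of the east half pierces $E_v=((\xi,\theta_v),v+\delta)$.*

*(b) For crossing $x$, let $z(x)$ be the least value of an $E_v$ or an assumed triangle that covers $x$. Let $e(x)=\max\{0,z(x)-v(x)-\delta\}$. Then $\sum e(x)$ is at most $2\eta$ times the current cost of the demand points in $R$.*

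**Proof.** Let $C_v$ and $Y_v$ be the supply and demand points $u$ of the east half with $|u|\le v$. If $C_v$ is empty, put $\theta_v=-\infty$. Otherwise let $y^*$ be the greatest height in $C_{v+\delta}$, and let $W_v$ be the number of members of $Y_v$ above $y^*$. Let $y^\circ$ be the height at the rank for $W_v$ in $Y_v$, counted from the top. If there is no such member, take $y^\circ$ just below $R$. At most $\eta W_v$ members have height in $(y^\circ,y^*]$.

Consider $s\in C_v$ above $y^\circ$. If $\operatorname{side}Q(s)\ge\min\{\ell/2,\mu(s)\}$, the rounding makes $s_2$ short. Otherwise $Q(s)$ lies in the east half, and half of the clients of $s$ lie in $Q(s)\cap Y_v$. If $Q(s)$ meets height $y^\circ$, then $s_2$ is again short. Let $\theta_v$ be the maximum of $y^\circ$ and these short heights. Then $\theta_v\le y^*$, which gives (a). The members of $C_v$ above $\theta_v$ have at most $2\eta W_v$ clients in total. Taking running maxima preserves both facts.

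For (b), fix a real $\tau$ and let $v$ be the largest index not exceeding $\tau$. A crossing point $x$ with $v(x)\le\tau<z(x)-\delta$ is not covered by $E_v$, so there are at most $2\eta W_v$ such points. If there is one, each of the $W_v$ points $x'$ dominates it, so no assumed triangle of value at most $\tau$ covers $x'$. Nor is $x'$ served by a supply point with $|s|\le\tau$, since that point would lie in $C_{v+\delta}$ above $y^*$. Thus $\tau$ lies between $|x'|$ and the value of the server of $x'$. Integrating over $\tau$ proves (b). □

Listing all the $E_v$ would take too many bits, by a factor of $\beta$. To compress the list, use the positions of the stage's supply points *before* rounding to define
$$\varphi(y)=\min\{|s|+t(s)/b:\ s_1>\xi,\ s_2\ge y\}.$$
This function is nondecreasing. For an interval $I$ of integer heights put
$$\nu(I)=\varphi(\max I)-\varphi(\min I)+\#I,$$
which is taken to be infinite if $\varphi(\max I)$ is.

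Consider the binary tree of dyadic subintervals of the frame's vertical side. Following [2], put $\Sigma(I)=\sum_{I'\supseteq I}1/\nu(I')$, summed over this tree. Call $I$ *expanded* if $\#I>1$ and $\Sigma(I)\le1/\delta$. The maximal unexpanded intervals are *leaves*. A dyadic interval of length $\delta$ is *steep* if its $\nu$ exceeds $\beta^3\delta$. Given $\xi$ and $\delta$, none of these notions depends on the stage's grid.

**Lemma 3** *(a) A dyadic interval $I$ contains at most $\nu(I)/\delta$ expanded intervals.*

*(b) Fix $\xi$ and a height $y$, and consider those $\delta$ of the stage for which $y$ is not in a steep interval. The leaves $I_\delta$ containing $y$ satisfy $\nu(I_\delta)\le\beta^3\delta$ and $\sum_\delta\nu(I_\delta)/\delta=O(G)$.*

**Proof.** (a) We show that the count is at most $\nu(I)\max\{0,1/\delta-\Sigma(I)+1/\nu(I)\}$. Since $\nu$ is superadditive, induction bounds the count for an expanded $I$ by $1+\nu(I)(1/\delta-\Sigma(I))$, as required.

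(b) Since $\Sigma(I)\le2/\#I$, the leaf lies in the interval of length $\delta$ containing $y$. Each subinterval of that interval contributes at least $1/(\beta^3\delta)$ to $\Sigma$. So the leaf has depth at most $\log_2(F/\delta)+\beta^3+1=O(G)$.

Let $I^0\supset I^1\supset\cdots$ be the dyadic intervals containing $y$. Put $f(\tau)=\nu(I^j)$ for $\Sigma(I^{j-1})\le\tau<\Sigma(I^j)$, where $\Sigma(I^{-1})=0$. Then $f$ is nonincreasing, and each $j$ contributes at most 1 to its integral. Finally,
$$\nu(I_\delta)/\delta=f(1/\delta)/\delta\le2\int_{1/(2\delta)}^{1/\delta}f ,$$
and these ranges of integration are disjoint. □

Let $J$ be the interval of heights $y$ of $R$ with $\varphi(y)\le|\mathrm{ne}|+\delta$. As $\varphi(y)\ge\xi+y$, we have $\nu(J)=O(\ell)$. The *label* of the cut consists of the following triangles.

1. Every $\beta$-th $E_v$, the last $E_v$, and the first with $\theta_v\ge\max J$, if any.
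2. For each steep interval meeting $J$, the $E_v$ with $|v-\xi-y|\le\beta^2\delta$ for some $y$ in that interval.
3. For each leaf $I$ that meets $J$ and contains some $\theta_v$, the triangles with apexes $(\xi,\min I-1)$ and $(\xi,\max I)$. The value of each is the least multiple of $\delta$ at which a supply point of the east half pierces it. A triangle with no such value is omitted.

All these apexes are short. Items 1 and 2 contain $O(b/(\varepsilon\beta))$ triangles. By Lemma 3(a), $O(b/\varepsilon)$ expanded intervals meet $J$, including the $O(b)$ that contain an end of $J$. The shape of their tree, the chosen endpoints and the monotone sequence of values encode item 3. So a label takes $O(b/\varepsilon)$ bits.

Finally, *inflate* each label triangle $(a,v)$ to $(a,\ v+\varepsilon(v-|a|)+\delta)$. The label is assumed in the west half and required in the east half. Each crossing point moves to its nearest triangle.

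On entering a rectangle, we examine the assumed label triangles. Those that cover none of its demand points are dropped. Those with $v\ge|\mathrm{sw}|+\ell/\varepsilon$ become *remote*, and their values are rounded up to multiples of $\ell$. On the demand points, such a triangle acts as a horizontal or vertical half-plane, so we store only its direction, threshold and value. For each direction and value we keep the largest threshold.

These triangles were not remote in the parent rectangle, so $v<|\mathrm{sw}|+2\ell/\varepsilon$. Thus each rectangle creates $O(1/\varepsilon)$ remote triangles. None is created at a root, which has four times the side of the previous dissection cell.

**Lemma 4** *A dissection stage multiplies the expected total weighted cost by at most $1+O(\varepsilon/\beta)$. It adds $O(G/\varepsilon)$ remote triangles to each subproblem.*

**Proof.** The count was just shown. Making a triangle remote multiplies distances by at most $\kappa$, which the drop in weight pays for.

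Let $x$ cross a cut. Let $r$ be its distance at the start of the stage, and write $g=g(s_x)$ and $t=t(s_x)$. Its weight drops from $\kappa^2$ to at most $\kappa$. This pays for the multiplicative part of the inflation and for a further loss of $\varepsilon r$.

If $z(x)$ is attained by an assumed triangle, the loss is $O(g+\delta+e(x))$. Otherwise, if $e(x)>0$, then $e(x)\ge\delta$ and item 1 gives loss $O(g+\beta e(x))$. By Lemma 2, the terms $\beta e(x)$ contribute a factor $(1+O(\beta\eta))^{2G}$ over the stage.

In the remaining cases $E_{v(x)}$ covers $x$, and item 1 gives loss $O(g+\beta\delta)$. If $g>\delta$ or $t>b\delta$, this is $O(\beta(g+t/b))$. Over all demand points, these terms and the rounding itself have expectation $O(\beta/b)\Psi$.

So let $g\le\delta$ and $t\le b\delta$. The cut then separates $x$ from the unrounded $s_x$, and $x_2\in J$. If $x_2$ is in a steep interval, either item 2 contains $E_{v(x)}$, or $r=\Omega(\beta^2\delta)$ and item 1 loses at most $\varepsilon r$.

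Otherwise let $I$ be the leaf containing $x_2$. If $\theta_{v(x)}\notin I$, item 1 or item 3 gives loss $O(\delta)$. If $\theta_{v(x)}\in I$, let $s'$ attain $\varphi(\max I)$. Then $s'\ge x$ and
$$d(x,s')+t(s')/b\le r+\delta+\nu(I)\le r+2\beta^3\delta .$$
Item 3 gives loss $\nu(I)+O(\delta)$ unless $s'\notin R$ or $g(s')>\delta$.

The point $s'$ is determined by $x$, $\xi$ and $\delta$. Conditioning on $\xi$ being a cut at size $\ell$ fixes only the horizontal shift modulo $\ell$. So $s'\notin R$ has conditional probability $O((r+\beta^3\delta)/\ell)$. Since $t(s')=O(b\ell)$, the event $g(s')>\delta$ has the smaller conditional probability $O(b\ell/(b^5\delta))$. In either event we use item 1.

At most $r$ lines separate $x$ from the unrounded $s_x$. Each is a cut at size $\ell$ with probability at most $2/\ell$, and only $\ell\ge r/2$ matters. By Lemma 3(b), the terms not yet paid for have expectation at most
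$$r\max_\xi\sum_\ell\frac2\ell\,O\!\left(\delta+\nu(I)+\beta\delta\,\frac{r+\beta^3\delta}{\ell}\right)=O\!\left(\frac{\varepsilon rG}{b}\right)=O\!\left(\frac{\varepsilon r}{\beta}\right),$$
where $\nu(I)$ is counted only in the non-steep cases. □

## 4 Separation of the remote triangles

A separation stage makes a single division. Both parts take the root as their frame, and each inherits only a fraction of the remote triangles. Put
$$M=b\beta^2,\quad P=\beta^2,\quad N=\beta^4,\quad h=\beta^{26},\quad L=b/h,\quad P'=\beta^4h .$$
Every remote triangle is at distance at least $(1/\varepsilon-2)F>100F$ from the demand points.

### Prices and portals

Let $\lambda(x,s)$ be the side of the smallest cell containing $x$ and $s$, or 0 if $x=s$. Let $\gamma(s)$ be the side of the largest cell whose northeast corner is $s$. For $x\le s$ define the *price*
$$\pi(x,s)=\kappa^2d(x,s)+21\lambda(x,s)/M-20\min\{\lambda(x,s)/M,\gamma(s)\}.$$
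The price of an assumed triangle is its weighted distance. We have $\kappa^2d+\lambda/M\le\pi\le3\lambda$. Also, if $x\le u$ both lie in a cell $B$, the price of a server for $x$ exceeds its price for $u$ by at most $3\operatorname{side}B$.

Move the supply points within their homes, and reassign the demand points, so as to minimize the total price $\Pi$. Put each supply point without clients at the northeast corner of its home. For the original solution $\mathbb E\lambda=O(bd)$, so
$$\mathbb E\,\Pi\le(1+O(\beta^{-2}))\Psi .$$
From now on, clients and $t(s)$ refer to the minimizer.

Let $\lambda_s$ be the lower median of $\lambda(x,s)$ over the clients of $s$. Then
$$\gamma(s)\ge g_0:=\min\{\lambda_s/M,\mu(s)\}.\tag{1}$$
Otherwise, moving $s$ to the northeast corner of its cell of side $g_0$ would cost each client at most $3g_0$ and save at least half of them $10g_0$ each.

The *anchor* of $s$ is the set of its clients with $\lambda\le\lambda_s$ and $d\le4t(s)$. It contains at least a quarter of the clients. We say that $s$ *straddles* $\xi$ if $s_1>\xi$ and some anchor point has $x_1\le\xi$. By (1), $s_1$ is then short given $\xi$.

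**Lemma 5** *Suppose a cell $B$ contains supply points east of $\xi$ that do not straddle $\xi$, where $\xi=-\infty$ is allowed. There is a height $\theta$, short given $B$ and $\xi$, that is at least the height of each of them. Moreover, some point $u\in B$ with $u_1>\xi$ and $u_2\ge\theta$ has a server of price at most $15\operatorname{side}B$.*

**Proof.** Let $s$ be the highest of these supply points. Let $B'$, of side $\ell$, be the smaller of $B$ and the home of $s$. If $\gamma(s)\ge\ell/M$, take $u=s$ and $\theta=s_2$.

Otherwise $s$ has clients and $\lambda_s<\ell$. Its anchor is therefore among the demand points of $B'$ east of $\xi$. Sort these points from the top. Let $j$ be the length of the longest prefix of points that lie above $s$ and pay more than $15\ell$. Moving $s$ to the northeast corner of $B'$ would save each of them $12\ell$ and cost each client at most $3\ell$. So $s$ has at least $4j$ clients, and its anchor has at least $\max\{1,j\}$ points.

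Let $y^\circ$ be the height at the rank for $j$. It is at least the lowest height in the anchor. If $y^\circ>s_2$, take $\theta=y^\circ$ and let $u$ be the point of rank $j+1$. Otherwise $s_2$ is within $\lambda_s$ of $y^\circ$ and is short by (1), so we take $u=s$ and $\theta=s_2$. □

The lemma yields a triangle. Its apex is the westmost point of $B$ east of $\xi$ at height $\theta$, and its value is $|\mathrm{ne}(B)|+16\operatorname{side}B$. To *record* this triangle is to make it assumed in both parts. If the server of $u$ is an assumed triangle, nothing more is needed. If it is a supply point, that point becomes the holder, the triangle is required in the holder's part, and the holder's mobility is lowered to at most $(\operatorname{side}B)/b$. Other triangles below are recorded in the same way, with spare value proportional to their size. This maintains the invariant on homes.

Taking $\xi=-\infty$, and then exchanging the coordinates, gives the two *portals* of $B$. If $s\in B$ dominates $x\notin B$, one of the portals covers $x$ at extra distance at most $18\operatorname{side}B$.

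A server is *outer* for a cell $Z$ if it is an assumed triangle or a supply point outside $Z$. For a cell $A\supseteq Z$, the set $A\setminus Z$ is partitioned by the siblings of the cells between $Z$ and $A$. Take the highest portal threshold among the siblings east of $Z$, and the rightmost among those north of $Z$. These give two short half-planes, of the forms $x_2\le\theta$ and $x_1\le\theta'$. Their union $H(Z,A)$ has the following property.

> (H) It contains every point of $Z$ dominated by a supply point in $A\setminus Z$. Every point of $Z\cap H(Z,A)$ has an outer server of price at most $18\operatorname{side}A$.

**Lemma 6** *Let $Z$ be a cell and $\theta$ a height, both short. Suppose $Z$ has supply points above $\theta$, and let $s^*$ be the rightmost. There are a short corner $c=(\xi,\theta)\le s^*$ and a short set $U$ of demand points of $Z$ above $\theta$ such that:*

*(a) $U$ contains every demand point of $Z$ with $x_1>\xi$, $x_2>\theta$ and price above $20\operatorname{side}Z$;*

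*(b) the members of $U$ dominated by supply points of $Z$ have outer servers of total price $O(\eta M\Pi)$.*

**Proof.** For $j\ge0$ let $\ell_j=2^j\operatorname{side}Z$. Let $A_j\supseteq Z$ be the cell of that side, or the root if there is none. Let $Y_j$ consist of the demand points of $Z$ above $\theta$ that are neither in $H(Z,A_j)$ nor covered by an assumed triangle of value at most $|\mathrm{ne}(Z)|+\ell_j$. These sets decrease with $j$. They are short, because label triangles and remote triangles act as half-planes with short thresholds.

A point excluded from $Y_j$ has an outer server of price at most $18\ell_j$. Let $W_j$ be the number of members of $Y_j$ east of $s^*$. Each of them pays at least $\ell_j/M$, so $\sum_j W_j\ell_j\le2M\Pi$. In particular $W_j=0$ from some $j=O(b)$ on, and we stop there.

Sort $Y_j$ from the east and let $\xi_j$ be the first coordinate at the rank for $W_j$, or the west side of $Z$ if there is no such member. Put $\xi=\max_j\xi_j$ and $U=\{x\in Y_0:x_1>\xi\}$. Then (a) holds. At most $\eta W_j$ members of $Y_j$ have $\xi<x_1\le s^*_1$, and those outside $Y_{j+1}$ have outer servers of price at most $36\ell_j$. This gives (b). □

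If $Z$ has no supply point above $\theta$, let $U$ be all its demand points above $\theta$; there is then no corner. Vertical thresholds are treated symmetrically.

### A tree of cells and a planar graph

Sort the remote triangles by value and divide them into $h$ consecutive *groups* of nearly equal size. A point served by a remote triangle uses the first one that covers it. Call a side $2^i$ *special* if $i$ lies in a fixed residue class modulo $L$, chosen below.

We build a tree of cells downward from the root. The *owners* of a tree cell $Z$ are its proper tree ancestors, from the bottom up, followed by the groups in order. Each owner contributes two half-planes. An ancestor $A$ contributes those of $H(Z',A)$, where $Z'\supseteq Z$ is its child. A group contributes its largest half-plane in each direction. We call the resulting $O(h)$ thresholds the *thresholds of $Z$*.

Apply Lemma 6 to each threshold of $Z$. Let $\sigma$ be the next special side below that of $Z$. The children of $Z$ are the cells of side $\sigma$ in $Z$ that lie within distance $\sigma$ of a corner and whose demand points pay more than $\Pi/N$ in total. If there is no such side, put $\sigma=1$ and give $Z$ no children.

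The tree has $O(h)$ levels, each with at most $N$ cells, and each cell is short given its parent. The *region* of $Z$ is $Z$ minus its children.

Consider a demand point $x$ in the region of $Z$ and its server.

- The point is *local* if its server is a supply point in the same region.
- It is *long*, with owner $A$, if its server is a supply point in the region of a proper ancestor $A$, at distance more than $20\operatorname{side}Z'$. Here $Z'$ is the child of $A$ containing $x$.
- It is also *long* if its server is remote. Its owner is then the server's group.

For any other point $x$ served by a supply point $s$, some non-root tree cell $Z''$ contains exactly one of $x$ and $s$, and $s$ is within $20\operatorname{side}Z''$ of that cell. Move $x$ to a portal of the cell of side $(\operatorname{side}Z'')/P'$ containing $s$. We record all $O(P'^2)$ such portals for every tree cell.

The side of $Z''$ is special and smaller than $\lambda(x,s)$. Averaged over the $L$ residue classes, the largest special side below $\lambda$ is at most $\lambda/L$. Since $\sum\lambda\le M\Pi$, some residue class makes the total loss
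$$O\big(M\Pi/(LP')\big)=O(\Pi/\beta^2).$$

List the half-planes of the owners of $Z$ in order. A *zone* is the part of one half-plane that lies outside all earlier ones. It is a possibly unbounded rectangle. By (H) and minimality of prices, *a long point lies in a zone of its owner*. The argument needs only that its server is a cheapest outer server for $Z$. Also, a long point is not dominated by a supply point of any tree cell that contains it and lies below its owner, since that supply point would be cheaper.

Cut each region into $O(N^2)$ rectangles by extending the sides of the children. A *box* is the intersection of one of these rectangles with a zone. For each zone of $Z$ that has a box containing both a local and a long point, choose one such box and add a *link* from $Z$ to the zone's owner. Let $\Gamma$ consist of the tree, a path from the root through the groups in order, and the links.

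**Lemma 7** *The graph $\Gamma$ has a planar drawing in which the links from each $Z$ to its owners occur around $Z$ in the northwest-to-southeast order of their zones.*

**Proof.** Regard each group as the parent of the preceding vertex of the path, with the root as its cell. Let $\Lambda(Z)$ be the set of links from $Z$ or its descendants to owners strictly above $Z$.

The points dominated by supply points of $Z$ are bounded by a staircase running from northwest to southeast. The box of a link in $\Lambda(Z)$ contains a dominated point and an undominated one, so the staircase meets it. The boxes are disjoint rectangles, and the staircase orders them. Two boxes have the same order on every staircase that meets both, because an axis-parallel line separates them.

A staircase meets a square or a quadrant in a connected piece. Hence the links of $\Lambda(Z)$ that come from one child are consecutive. Also, the links of $\Lambda(Z)$ that end at the parent of $Z$ form a prefix and a suffix, because the others lie in the quadrant outside the parent's two half-planes.

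Inductively, draw the subtree of each child in a disk, with the child at the bottom and its unfinished links leaving the top in order. Place the disks side by side, in staircase order, above $Z$. Bring each prefix around the left of its disk to $Z$, and each suffix around the right. The links that start at $Z$ run upward between the disks in their proper positions. □

At most three edges join any two vertices, so $\Gamma$ has $O(Nh)$ edges.

### Cutting a region

For a tree cell $Z$, let $\Pi_Z$ be the total price of the clients of the supply points in its region. Put $w(Z)=\min\{\Pi_Z,\Pi/N\}$. Everything so far is independent of the second grid, which we now use.

**Lemma 8** *Let $\theta$ be a threshold of $Z$ and let $U$ be its set from Lemma 6. The plane can be divided into two sides so that the long points of the region outside $U$ are divided as they are by $\theta$. Local points of the region that are separated from their supply points can be moved to recorded triangles at expected extra cost $O(\Pi_Z/P+w(Z))$. The division and the triangles take $O(LP^2\beta)$ bits.*

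**Proof.** Take $\theta$ horizontal. Call the long points outside $U$ *upper* or *lower* according to whether $x_2>\theta$. If either kind is absent, one side can be empty. Otherwise upper points have $x_1\le c_1$, and lower points have $x_1>s_1^*$.

Let $o_1$ be the largest first coordinate of an upper point and $o_2$ the greatest height of a lower point. Let $K$ be the set of supply points of $Z$ that dominate $o$, and let $m$ be its coordinatewise maximum. Then $o\le c\le s^*\le m$. No long point is dominated by a member of $K$. So upper points lie in $\{x_1\le o_1,\ x_2>m_2\}$ and lower points lie in $\{x_1>m_1,\ x_2\le o_2\}$. By symmetry, assume $\Delta:=m_1-o_1\ge m_2-o_2$. Choose $s^\circ\in K$ with $s^\circ_1=m_1$.

*The curve.* Let $\rho_0\in(\Delta/16,\Delta/8]$ be a power of two, and put $\rho_i=2^i\rho_0$. In the second grid, let $\xi'$ be the first vertical line of spacing $\rho_0$ at or east of $o_1$. Starting from $q_{-1}=o$, let $q_i$ be $q_{i-1}-(\rho_i,\rho_i)$ rounded down to spacing $\rho_i$ in that grid.

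The curve descends along $\xi'$ to the height of $q_0$ and runs west to $q_0$. It then runs south and west to $q_1$, and so on. Lines are displaced by $1/2$ to the north or east so as to avoid integer points. The segments leading to $q_i$ have *scale* $\rho_i$. The curve is determined by $\rho_0$ and the short data $\xi'$ and $q_0$, and it separates upper from lower points.

Suppose the segment from a local point $x$ to its supply point $s$ crosses the curve at scale $\rho$. Then either $s\in K$, or $s^\circ$ dominates the crossing point. In particular, nothing crosses above $m_2$, and

> (∗) one of $s$ and $s^\circ$ dominates $x$, is within $O(\rho)$ of $c$, and is no farther from $x$ than $s$ is.

Record a triangle $T^\circ$ held by $s^\circ$, with apex $(\xi'+\rho_0,\ (q_0)_2+\rho_0)$ and value $|c|+O(\Delta)$.

Call a segment *fine* if it is the first segment or has scale at least $\sigma/P$. Only $O(L)$ fine segments meet $Z$. For each of them put $\delta=\rho/P$, and record the portals of all first-grid cells of side $\delta$ within $O(\rho)$ of $c$. By (∗), these serve a crossing point at extra cost $O(\delta)$, unless $x$ and $s$ lie in the same cell. Points that cross a segment that is not fine, or cross within $O(\delta)$ of a bend, use $T^\circ$ at extra cost $O(\rho)$.

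*Detours.* It remains to treat pairs inside one cell $B$ of side $\delta$ that a fine segment traverses away from the bends. Say the segment is vertical, at $\xi$. Let $\theta_B$ be the largest of the following heights, or the bottom of $B$ if none exists:

- the height given by Lemma 5 for $B$ and $\xi$;
- the portal height of the east neighbor of $B$;
- the top of $B$, if its north or northeast neighbor has a supply point east of $\xi$.

In each case we can record a triangle of size $O(\delta)$ that covers $(\xi,\theta_B)$.

All supply points of $B$ east of $\xi$ and above $\theta_B$ straddle $\xi$. If there are any, their largest first coordinate $\xi''$ is therefore short. Record a triangle of size $O(\delta)$ with apex $(\xi'',\theta_B)$. Then transfer the *detour* $B\cap\{\xi<x_1\le\xi'',\ x_2>\theta_B\}$ to the west side. Detours contain no upper or lower points.

The two triangles cover every separated pair inside $B$. If $s$ is in the detour and $x\notin B$, a portal of $B$ covers $x$. If $x$ is in the detour and $s$ is not, then $s$ is outside $B$ and its three neighbors, so $d(x,s)\ge\delta$. In this last case $s\in K$ or $x\le s^\circ$, so (∗) holds and a portal applies. The extra cost is always $O(\delta)$.

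*Expected cost.* A pair at distance $r$ crosses a segment of scale $\rho$ with probability $O(\min\{1,r/\rho\})$. It can do so only if $\rho=\rho_0$, $\rho=O(r)$, or $\rho=\Theta(\|x-o\|)$. Thus losses of $O(\rho)$ have expectation $O(r)$, and losses of $O(\delta)$ have expectation $O(r/P)$. For crossings near a bend the probability bound gains a further factor $O(1/P)$, because the two coordinates of the shift are independent.

A supply point $s$ can lie in a detour at $O(1)$ scales, each with probability $O(t(s)/\rho)$. This costs $O(t(s)/P)$ per client. A demand point with $r\ge\delta$ can lie in a detour at $O(1)$ scales, each with probability $O(\delta/\rho)$. This costs $O(r/P)$.

Finally consider the segments that are not fine. A crossing point farther than $\sigma$ from $c$ has $r\ge\sigma/2$ and loses $O(\sigma/P)=O(r/P)$. The other points of the region lie in $O(1)$ cells of side $\sigma$ that were not made children. Their expected loss is therefore $O(w(Z))$. □

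### The division

**Lemma 9** *A separation stage multiplies the expected total weighted cost by at most $1+O(\beta^{-2})$, and its record has $O(b/\beta^2)$ bits. If the subproblem has $k'$ remote triangles, each part has at most $0.8k'+h$.*

**Proof.** We use two known facts [11, 12]. Every plane triangulation is realized by tangent disks with disjoint interiors on the sphere (Koebe's theorem). Also, for any set of at least five distinct points on the sphere, there is a Möbius transformation after which every open hemisphere contains at most $3/4$ of them.

Subdivide the links of $\Gamma$, extend the drawing to a triangulation, and realize it by disks. Apply the second fact to one interior point from each group's disk. A random great circle meets a disk of angular radius $r$ with probability $O(r)$, and $\sum r^2=O(1)$. Also $\sum w(Z)^2\le\Pi^2/N$. By the Cauchy–Schwarz and Markov inequalities, some great circle *hits* $O(\sqrt{Nh})$ vertices of the subdivided graph, and the tree cells that it hits have total $w$ at most $O(\Pi/\sqrt N)$. Color the other vertices by hemisphere, and color the hit vertices arbitrarily. The two colors will be the two parts.

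Call an owner *public* if it is hit or one of its incoming links is hit. Public groups go to both parts, and other groups go to the part of their color. Each part receives at most $3h/4+O(\sqrt{Nh})\le0.8h$ groups.

For a public tree cell $A$, consider each child $Z'$ and each of the $O(L)$ powers of two $\rho$ from $\operatorname{side}Z'$ to $2\operatorname{side}A$. Record the portals of the cells of side $\rho/P$ within $2\rho$ of $Z'$. The long points owned by $A$ move to these portals at relative cost $O(1/P)$.

We now color the points so that every remaining local point has the color of its supply point and every remaining long point has the color of its owner. In every region, the demand points of a box without local points take the color of the zone's owner.

If $Z$ is not hit, everything else in its region takes the color of $Z$. A remaining long point that shares a box with a local point has a link, and neither that link nor its owner is hit. So the colors agree.

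If $Z$ is hit, the great circle cuts the boundary of its disk into two arcs. By Lemma 7, the colors of its non-public linked owners change at most twice in staircase order. Consider the zone just before a change. It is either $(a,\infty)\times(a',a'']$ or $(a,a'']\times(a',\infty)$. It contains a local point, so no long point of the region has both $x_1\le a$ and $x_2\le a'$. Hence a long point in a linked zone comes after this zone exactly when

- $x_2\le a'$, in the first case;
- $x_2\le a'$ or $x_1>a''$, in the second case.

So at most four thresholds of $Z$ determine the colors needed by the remaining long points in linked zones.

Apply Lemma 8 to these thresholds. Demand points of the region that lie in one of the sets $U$ take the color of their zone's owner, or any color if they are in no zone. The rest of the region falls into at most 16 classes, according to the sides of the four divisions. Within a class, all long points still to be colored need the same color. Give that color to the class, including its supply points.

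Local points in the sets $U$ move to their cheapest outer servers. Those that become long lie in zones of their owners. We apply to all of them the same portal rules as above, which multiply their prices by $O(M)$ at worst. By Lemma 6, these moves cost $O(Nh\,\eta M^2\Pi)=O(\Pi/\beta^2)$ in total.

The other losses sum to $O(\Pi/\beta^2+\Pi/P+\Pi/\sqrt N)=O(\Pi/\beta^2)$ in expectation.

The record lists the tree, thresholds, sets $U$, curves, colors and triangles, each short given the earlier entries. It determines the division of the demand points. Public owners and curves take
$$O(\sqrt{Nh}\cdot NLP^2\beta)=O(b/\beta^2)$$
bits, and everything else takes $\beta^{O(1)}$ bits. □

## 5 Sketch of proof

Start with $(X,\emptyset,\emptyset,p)$ and an optimal reference solution, and alternate the two kinds of stage. Each round shrinks the frame by a factor $2^{G-2}$, so unit cells are reached after $O(\beta)$ rounds. In a unit cell all supply points coincide, and one of them suffices.

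Dissection adds $O(G/\varepsilon)$ remote triangles per round, and separation removes a constant fraction of them. Their number therefore stays at $O(G/\varepsilon)$. Each takes $O(\beta)$ bits, and $G\beta=b$. With the other entries of Table 1, every subproblem has a description of $O(\varepsilon^{-2}\log n)$ bits.

The algorithm does not know the reference solution, so it enumerates all descriptions. It remains to check that labels and required triangles do not accumulate, and to add up the losses.

## 6 Proof details

**Required triangles.** Call a required triangle $(a,v)$ *loose from the west* if every supply point $s$ of the subproblem has $s_1\ge a_1$ and satisfies $|s|\le v$ now and after all future moves. This property passes to descendants. Two such triangles can be replaced by their intersection, which is again loose and is pierced by the holder of the one with the higher apex. Looseness from the south is symmetric. Thus two triangles, written out in $O(b)$ bits, represent all loose requirements.

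Consider a label triangle created with parameter $\delta$ and holder $s_0$. Its inflated value is at least $|s_0|+\varepsilon(|s_0|-|a|)+\delta$. By the bound on mobilities, all later moves add at most $\delta/4$ to $|s|$ for any supply point $s$. So the holder continues to pierce the triangle.

Suppose the holder, now at $s$, lies in a rectangle with longer side $\ell$ at distance at least $4\ell/\varepsilon$ from the line of the cut. Then $|s|-|a|\ge4\ell/\varepsilon$, so the value is at least $|s|+2\ell+\delta/4$. The triangle is therefore loose.

An assumed label triangle that has been neither dropped nor made remote also comes from a cut within distance $O(\ell/\varepsilon)$. So a description needs only the labels of such nearby cuts. It has one extra bit per triangle to say whether that triangle is still present. One bit per recorded triangle likewise says whether it is required.

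**Nearby cuts.** Let $F_j$ be the final cell side of the $j$-th dissection stage. The cuts of that stage lie on grid lines of spacing $F_j$. With probability $1-O(\beta^2/b)$, the following holds for all $i<j$ with $F_j\ge b$: these lines are at distance at least $F_j/b$ from the parallel cut lines of stage $i$.

Assume this event, and consider a rectangle of stage $j$. Stages $j$ and $j-1$ contribute $O(1/\varepsilon)$ nearby ancestral cuts, since these lie on lines of spacing at least $\ell/4$. All earlier stages together contribute at most one in each direction, since $F_{j-2}/b$ is much larger than $\ell/\varepsilon$. The labels therefore take $O(b/\varepsilon^2)$ bits.

The history consists of $O(b)$ choices of side and $O(\beta)$ records, so it takes $O(b)$ bits. By Lemmas 4 and 9, each round replaces the number $k'$ of remote triangles by at most $0.8(k'+O(G/\varepsilon))+h$. Hence $k'=O(G/\varepsilon)$. This proves the bounds in Table 1.

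**The algorithm.**

1. Normalize the input and draw the grids.
2. Enumerate all descriptions of $O(b/\varepsilon^2)$ bits, and decode each valid one into a subproblem.
3. For each subproblem, store its best solution consisting of at most one integer point of $[0,n^5]^2$, if there is one.
4. Repeat $O(b)$ times: for each subproblem, test the union of every two stored sets, and keep the cheapest valid solution found so far.
5. Take the clustering given by the solution stored for $(X,\emptyset,\emptyset,p)$. Return the coordinatewise maxima of its clusters in the original instance.

There are $n^{O(1/\varepsilon^2)}$ descriptions, so the running time is polynomial for fixed $\varepsilon$. Every returned solution has at most $p$ points. We keep the best one over all guesses of $D$.

**Proof of Theorem 1.** The stages produce a binary tree of divisions of depth $O(b)$. Let $V$ be the total weighted cost at its leaves. The initial weighted cost is $\kappa^2\,\mathrm{OPT}$. Each stage's grids are independent of the reference solutions that enter it. Lemmas 4 and 9 therefore give
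$$\mathbb E\,V\le\kappa^2\left(1+O(\varepsilon/\beta)+O(\beta^{-2})\right)^{O(\beta)}\mathrm{OPT}=(1+O(\varepsilon))\,\mathrm{OPT}.$$
The union of the leaf solutions is feasible, so $V\ge\mathrm{OPT}$. Markov's inequality, applied to $V-\mathrm{OPT}$, gives $V\le(1+O(\varepsilon))\mathrm{OPT}$ with probability at least $3/4$.

With probability $1-o(1)$, every subproblem of the tree is enumerated. In that case, induction on height shows that each one receives a solution costing no more than the leaves below it. Both events hold together with probability at least $1/2$. Rescaling $\varepsilon$ completes the proof. □

## 7 Conclusions and Future Work

The problem proved NP-hard in [8] admits a randomized polynomial-time approximation scheme, with no extra supply points and no relaxation of dominance. The constants are very large, so the result classifies the problem and does not provide a practical method.

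Several questions remain. Each stage uses fresh shifts of $\Theta(\log n)$ bits, so trying all shifts does not give a deterministic polynomial-time scheme. The proof moves supply points and relies on having $O(\log n)$ scales. It therefore covers neither prescribed candidate sites nor weights written in binary. We also do not know whether the exponent of $n$ can be made independent of $\varepsilon$.
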